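# How Much Does LIME See Beyond Attention? Sharp Limits of Word-by-Word Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the LIME explanation of an attention network be read off its attention weights? For a single-layer classifier with $K$ heads, Lopardo, Precioso and Garreau (2024) proposed an approximation that scores each word from the attention weights and the word's own values. We determine how accurate any formula of this kind can be, even when it also receives $m$ arbitrary continuous statistics of the whole document. For unrestricted attention scores, the optimal worst-case $\ell_1$ error is of order $\min(1,K/m)^2$, and the optimal per-word error is $m$ times smaller. For scores of range $R\ge 8\log(2K)$, both rates are multiplied by $\exp(-\Theta(m/(KR)))$. In comparison, $K$ statistics give gradient and leave-one-out explanations exactly. With two layers, LIME requires a number of statistics linear in the document length.

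## 1 Introduction

| Explanation | Document statistics needed |
|---|---|
| Attention, attention × value | $0$ (exact) |
| Gradient, leave-one-out | at most $K$ (exact) |
| LIME, score range $R\ge8\log(2K)$ | $\Theta\big(KR\log(1+\tfrac{1}{R\sqrt\varepsilon})\big)$ |
| LIME, unrestricted scores | $\Theta(K/\sqrt\varepsilon)$ |
| LIME, two single-head layers, $d$ words | $\Theta(d)$ |

*Table 1: How many numbers must be known, beyond the attention scores and the word itself, to compute a word's importance. For LIME, a small $\ell_1$ error $\varepsilon$ is tolerated.*

An attention layer (Bahdanau et al., 2015; Vaswani et al., 2017) attaches a weight to every word of its input. These weights come for free, whereas a post-hoc explainer such as LIME (Ribeiro et al., 2016) runs the model on thousands of perturbed documents. It is natural to ask what this extra work reveals.

Lopardo et al. (2024) approached the question by computing explanations for a single-layer network. Their Theorem 4.1 gives the gradient at a word in terms of attention weights, the word's values and one output per head. Their Theorem 5.1 approximates its LIME coefficient by a difference of two attention × value products, assuming bounded scores, distinct words and a mostly padded window. In both expressions, the values of the other words enter through a few shared numbers at most.

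In this paper, we find the best possible result of this form for LIME. We prove a lower bound that covers every formula with $m$ shared numbers, and we construct a formula that matches it. The rates hold for any document length, padding and word multiplicities. They make precise one sense in which LIME contains more information than attention weights or gradients (Table 1).

**Summary of the paper.** Section 2 presents the model and LIME, and Section 3 defines the formulas under study. Section 4 contains an exact expression for LIME (Theorem 4.1), the matching bounds (Theorem 4.2) and the two-layer example. Sections 5 and 6 discuss limitations and open questions. Proofs are in the Appendix.

### 1.1 Related work

**The debate.** Jain and Wallace (2019) found that attention correlates poorly with other importance measures, and Wiegreffe and Pinter (2019) disputed their conclusions. Kobayashi et al. (2020) argued for combining attention with value vectors. Our lower bound applies to every word-by-word combination of the two.

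**Post-hoc interpretability.** Mardaoui and Garreau (2021) identified the large-sample limit of LIME for text. Up to a common shift, its large-bandwidth form is a Beta Shapley value (Kwon and Zou, 2022). We represent it with a random inclusion probability, following Owen (1972) and Lin et al. (2022). Hard attention resembles a nearest-neighbor rule, whose Shapley values were computed by Jia et al. (2019).

**Attention meets post-hoc interpretability.** The closest work is Lopardo et al. (2024). Ethayarajh and Jurafsky (2021) showed that attention weights are not Shapley values. Leemann et al. (2024) showed that transformers without positional embeddings cannot represent nontrivial additive models. These two results exclude particular exact identities. We know of no earlier lower bound on the accuracy of general attention-based formulas for LIME.

**Approximation theory.** The use of the Borsuk–Ulam theorem against continuous summaries is taken from DeVore et al. (1989), and we combine it with a theorem of Kashin (1977). Rates of the form $e^{-cm/R}$ are familiar from low-rank approximation of Cauchy matrices (Beckermann and Townsend, 2017). Removing a normalization with an auxiliary exponential or gamma variable is also a standard device (James et al., 2009).

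## 2 Attention-based classifier

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.1 General description

We use the model of Lopardo et al. (2024). A document has $T$ tokens and $d$ distinct words, and is padded to length $T_{\max}$. The output is the average $f=\frac1K\sum_i f_i$ of $K$ heads. In each head, position $t$ has a weight $g_t$, the exponential of its score against the `[CLS]` query, and a scalar value $W_\ell v_t$. The head returns the weighted mean of the values, which we normalize to lie in $[-1,1]$.

A perturbed document is encoded by $z\in\{0,1\}^d$, where $z_j=0$ means that all occurrences of word $j$ are replaced by `[UNK]`. Fix a head. Let $a_j>0$ be the total weight of the occurrences of word $j$, and let $u_j$ be their weighted mean value. Let $b_j>0$ and $w_j$ be the same quantities after replacement. The positions that are never perturbed have total weight $a_0\ge0$ and mean value $u_0$. Then
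$$
f_i(z)=\frac{a_0u_0+\sum_j\big[a_ju_jz_j+b_jw_j(1-z_j)\big]}{Z(z)},\qquad Z(z)=a_0+\sum_j\big[a_jz_j+b_j(1-z_j)\big].\tag{1}
$$

We set $\delta_j:=a_j-b_j$. The *attention data* are $d$ and the weights $a_0,a_j,b_j$ of all heads. They have *range* at most $R$ if, within each head, the numbers $\log a_j$ and $\log b_j$, $1\le j\le d$, lie in an interval of length $R$. The case $R=\infty$ imposes no restriction.

### 2.2 Reminder on LIME

LIME draws a number of deletions uniformly in $\{1,\dots,d\}$, deletes that many words at random, and regresses $f(z)$ on $z$. Like Lopardo et al., we consider the limit of many samples and large bandwidth.

Let $P$ be uniform on $[0,1]$ and, given $P=p$, let the $z_j$ be independent Bernoulli$(p)$ variables. We work with
$$
\beta_j:=6\,\mathbb E[(z_j-P)f(z)]=\int_0^1 6p(1-p)\,\mathbb E_p\big[f(z^{j\to1})-f(z^{j\to0})\big]\,dp.\tag{2}
$$
The regression coefficients of LIME equal $\beta_j$ plus a shift common to all words. The coefficients $\beta^\infty$ of Lopardo et al. equal $\frac{d+1}{d-1}$ times the centered vector $\beta$. Our main theorem holds for all three versions (Lemma F.1).

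## 3 Attention-based formulas

Fix the attention data. Let $V$ be the list of all values in all heads, and let $V_j$ be the $2K$ values $u_j,w_j$ of word $j$. A **formula with $m$ statistics** is a rule
$$
\widehat\beta_j=\psi_j\big(V_j,S(V)\big),\qquad 1\le j\le d,
$$
where $S$ is a continuous map into $\mathbb R^m$ and the $\psi_j$ are arbitrary functions. Both may depend on the attention data in any way. Some regularity of $S$ is necessary, since otherwise one real number could encode $V$.

The optimal worst-case error is
$$
\mathcal E_q(m,K,R):=\sup_{\text{attention data}}\ \inf_{S,\psi}\ \sup_V\ \|\widehat\beta-\beta\|_q ,
$$
where the first supremum is over all $d$ and all $K$-head data of range at most $R$.

The approximation of Lopardo et al. (2024, Theorem 5.1) is the average over heads of
$$
\frac32\left(\frac{a_ju_j}{Z(\mathbf 1)}-\frac{b_jw_j}{Z(\mathbf 0)}\right),\tag{3}
$$
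so it uses no statistics. Eq. (1) also gives
$$
f_i(z^{j\to1})-f_i(z^{j\to0})=\frac{a_ju_j-b_jw_j-\delta_jf_i(z^{j\to1})}{Z(z^{j\to0})}.\tag{4}
$$
Hence leave-one-out scores are exact functions of $V_j$ and the $K$ statistics $f_i(\mathbf 1)$.

By Theorem 4.1 of Lopardo et al., the same $K$ statistics determine the gradient, provided $\psi_j$ may also read the embeddings of word $j$, the `[CLS]` queries, and the key, value and output matrices. Our lower bound remains valid with this extra access.

## 4 Limit explanations for our model

### 4.1 An exact expression

Since $\beta$ is linear in $f$, we first consider one head. Given $(P,z)$, let $\tau$ be exponential with rate $Z(z)$. Define
$$
\sigma_p(x):=\frac{pe^{-x}}{1-p+pe^{-x}},\qquad Q_p(t):=\mathbb P(\tau>t\mid P=p)=e^{-ta_0}\prod_j\big(pe^{-ta_j}+(1-p)e^{-tb_j}\big).
$$

**Theorem 4.1 (LIME meets attention, exactly).** *For one head and every word $j$,*
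$$
\beta_j=(a_ju_j-b_jw_j)\,A(\delta_j)+B(\delta_j),
$$
*where*
$$
A(\delta):=6\int_0^1\!\!\int_0^\infty Q_p(t)\,\sigma_p(t\delta)\big(1-\sigma_p(t\delta)\big)\,dt\,dp,\qquad B(\delta):=-6\,\mathbb E\big[f(z)\big(P-\sigma_P(\tau\delta)\big)\big].
$$

The proof is in Appendix A. Two remarks are in order.

(i) The function $A$ depends only on the attention data. Thus **the values of the other words act through a single function $B$ per head**.

(ii) **The term $B$ matters even under the assumptions of Lopardo et al.** Suppose that all token weights lie between two positive constants. Then $Z(z)$ is of order $T_{\max}$, $Z(z)=Z(\mathbf 1)+O(T)$, and $f(z)=f(\mathbf 1)+O(T/T_{\max})$. For a word occurring $T_j$ times, Eqs. (2) and (4) give
$$
\beta_j=\frac{a_j(u_j-f(\mathbf 1))-b_j(w_j-f(\mathbf 1))}{Z(\mathbf 1)}+O\!\left(\frac{T_jT}{T_{\max}^2}\right).\tag{5}
$$
So Eq. (3) needs two corrections: the values must be centered, and $3/2$ must become $1$. For example, give all positions value $1$, the words weight $2$, and `[UNK]` and padding weight $1$. The model is constant, so LIME returns zero. Yet Eq. (3) is asymptotic to $3/(2T_{\max})$ when $d=T=o(T_{\max})$. The remainder $o(1/T_{\max})$ claimed in their proof therefore cannot hold.

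### 4.2 The best formula with $m$ statistics

Eq. (5) relies on the padding absorbing almost all the attention. Our main result describes what is achievable in general.

**Theorem 4.2 (Optimal accuracy).** *Let $m,K\ge1$, $1\le q\le\infty$ and $8\log(2K)\le R\le\infty$. Then*
$$
c\,\frac{\min(1,K/m)^2}{m^{1-1/q}}\,e^{-Cm/(KR)}\ \le\ \mathcal E_q(m,K,R)\ \le\ C\,\frac{\min(1,K/m)^2}{m^{1-1/q}}\,e^{-cm/(KR)}.
$$
*The lower bound already holds for documents of at most $39m$ words, all distinct. The upper bound holds for every $R\ge1$ and uses statistics that are linear in the values.*

We prove the lower bound in Appendices B and C, and the upper bound in Appendix D.

**Corollary 4.3 (Number of statistics).** *For $R\ge8\log(2K)$ and $\varepsilon\le c$, the least $m$ with $\mathcal E_1(m,K,R)\le\varepsilon$ is of order*
$$
KR\,\log\Big(1+\frac1{R\sqrt\varepsilon}\Big),
$$
*read as $K/\sqrt\varepsilon$ when $R=\infty$.*

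Indeed, the lower bound excludes $m\le K$. For $m=KRw>K$, both bounds are constant multiples of $R^{-2}w^{-2}e^{-\gamma w}$, each with its own constant $\gamma$. The solution of $w^2e^{\gamma w}=X$ is of order $\log(1+\sqrt X)$.

We draw four consequences.

(i) **No exact formula for LIME uses a bounded number of statistics**, even for one head with bounded scores. This separates LIME from gradients and leave-one-out.

(ii) **Each head must be paid for.** With at most $K$ statistics, the worst-case $\ell_1$ error is bounded away from zero, however the heads are pooled.

(iii) **A bound on the scores improves the rate only once $m$ exceeds $KR$.** Below this threshold, soft attention is as difficult as arbitrarily sharp attention.

(iv) **The obstruction comes from words that receive little attention.** LIME deletes the $N$ most attended words and keeps two other given words with probability of order $N^{-3}$. Those two words then compete for attention. With $N^2$ such pairs, only $N$ of the resulting degrees of freedom matter, each at scale $N^{-3}$. Their total effect $N^{-2}$ cannot be summarized by far fewer than $N$ numbers.

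### 4.3 A second layer

For one layer, the number of statistics does not grow with the document. This fails when a self-attention layer precedes the classifier.

**Proposition 4.4 (Two layers).** *For every even $d\ge8$, there is a network of two single-head attention layers on $d$ distinct words with the following properties. Its scores are $O(\log d)$, its attention matrices do not depend on the values, and every formula with $m\le d/8-1$ statistics has worst-case $\ell_1$ error at least $c$.*

The proof is in Appendix E. Since $d$ statistics always suffice, the order is optimal.

## 5 Limitation

As in Lopardo et al. (2024), the bandwidth is large and the readout is linear. Our rates are worst-case rates over all embeddings, and trained models may be easier. The hard documents fill the window, so they do not conflict with Eq. (5). The lower bound requires $R\ge8\log(2K)$, and we have not tried to match the two constants in the exponent.

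## 6 Conclusion and future work

We determined the optimal accuracy of attention-based formulas for LIME on a single attention layer. The context that LIME uses is independent of the document length, but it grows with the number of heads and the required precision. The corresponding rates for finite bandwidth, nonlinear readouts and Shapley values remain to be found.

# Appendix

**Organization of the Appendix.** Section A proves Theorem 4.1, Sections B to D prove Theorem 4.2, and Section E treats two layers. The lemmas used along the way are proved in Section F.

## A Proof of Theorem 4.1

Let $Y(z)$ be the numerator in Eq. (1), so that $f=\int_0^\infty Ye^{-tZ}\,dt$. Let $\mathbb E_{p,t}$ denote expectation under the Bernoulli$(p)$ product law reweighted by $e^{-tZ}/Q_p(t)$. Since $Z$ is affine, the $z_j$ remain independent under this law, with means $\sigma_j:=\sigma_p(t\delta_j)$.

The function $Y$ is affine too, and its coefficient on $z_j$ is $a_ju_j-b_jw_j$. Therefore
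$$
\mathbb E_p[(z_j-p)f]=\int_0^\infty Q_p(t)\Big[(a_ju_j-b_jw_j)\,\sigma_j(1-\sigma_j)+(\sigma_j-p)\,\mathbb E_{p,t}[Y]\Big]dt.
$$
Moreover, $Q_p(t)\mathbb E_{p,t}[Y]=\mathbb E_p[f\,Ze^{-tZ}]$, and $Ze^{-tZ}$ is the conditional density of $\tau$. Multiplying by $6$ and integrating over $p$ gives the result. ∎

## B Proof of the lower bound in Theorem 4.2

Since $\mathcal E_q$ is nondecreasing in $R$, we may assume that $R$ is finite.

**Construction.** Set
$$
K':=\min(K,m),\qquad N:=\lceil 12m/K'\rceil,\qquad L:=NK',\qquad \rho:=\max(1,4N/R).
$$
Then $12m\le L\le13m$ and $\rho\le N$. For $0\le j\le N$, let $\delta_j:=e^{R/2+j/\rho}$, which is at most $e^{3R/4}$.

The document has $d=3L$ distinct words, split into $K'$ groups. Each group has $N$ *probes* indexed by $j$, $N$ *sources* indexed by $k'$, and $N$ *screens*. It owns $\lfloor K/K'\rfloor$ identical heads, which form a fraction $\kappa\ge1/(2K')$ of all heads. In these heads:

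- probe $j$ has $a=1+\delta_j$;
- source $k'$ has $a=1+\delta_k$ and $u=x_k\delta_k/(1+\delta_k)$, where $x_k\in[-1,1]$ is free;
- each screen has $a=1+e^{7R/8}$.

All other weights, including $a_0$ and every $b$, equal $1$. All other values equal $0$. The range is at most $R$ because $e^{R/8}\ge2$. Altogether, the free parameters form a vector $x\in[-1,1]^L$.

These data are realized by a network with embedding dimension $2K+1$. Each head reads its score from one coordinate and its value from another, the last coordinate produces the `[CLS]` query, and `[UNK]` is embedded at zero. A positional embedding can be included by enlarging the dimension and choosing these directions orthogonal to it. Only the embeddings of the sources depend on $x$.

**Reduction to a matrix.** A head of a given group computes $F(z)=\sum_kz_{k'}\delta_kx_k/Z(z)$. The other heads do not depend on the probes of this group. By Eq. (2), probe $j$ has coefficient
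$$
\beta_j=6\kappa\big[(Mx)_j-\mathbb E[PF]\big],\qquad M_{jk}:=\delta_k\,\mathbb E\Big[\frac{z_jz_{k'}}{Z}\Big],\tag{6}
$$
where $x$ is restricted to the group. The words $j$ and $k'$ are different even when $j=k$. The reweighting of Section A thus gives $M_{jk}=\delta_kG_{jk}$, with
$$
G_{jk}:=\int_0^1\!\!\int_0^\infty Q_p(t)\,\sigma_p(t\delta_j)\,\sigma_p(t\delta_k)\,dt\,dp.
$$
In particular, each column of $M$ is positive and decreasing in $j$.

If a screen of the group is present, then $\delta_k/Z\le e^{-R/8}$. In all cases $z_{k'}\delta_k/Z\le1$. Hence
$$
M_{jk}\le e^{-R/8}+\int_0^1p^2(1-p)^N\,dp\le e^{-R/8}+\frac2{N^3}\le\Gamma:=\frac{3e^{18N/R}}{N^3}.
$$
The last step uses $R/8+18N/R\ge3\sqrt N\ge3\log N$.

The key estimate is the following, proved in Section C.

**Proposition B.1 (Least eigenvalue).** *All eigenvalues of $(\sqrt{\delta_j}\,G_{jk}\sqrt{\delta_k})_{j,k}$ are at least $N^{-3}e^{-C\rho}$.*

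This matrix has the same determinant as $M$. Define $(\nabla y)_j:=y_j-y_{j+1}$, with $y_{N+1}:=0$. Then $\det\nabla=1$ and $\|\nabla y\|_1\le2\|y\|_1$. The columns of $\nabla M$ are nonnegative, with sums $M_{1k}\le\Gamma$.

Let $H$ be block diagonal with $K'$ blocks $\nabla M/\Gamma$. Its columns have $\ell_1$ norm at most $1$, and $\det H\ge e^{-C\rho L}$.

**Two indistinguishable documents.** Take any formula with $m$ statistics, and append the $K'$ linear statistics $\mathbb E[PF]$, one per group. Since $m+K'+1\le3m\le L/4$, Lemma F.2 provides $x\in[-1,1]^L$ such that all these statistics agree at $x$ and $-x$, and
$$
\|Hx\|_1\ge e^{-C\rho}L.
$$
The appended statistics are linear, so they vanish at $x$. The values of the probes are always zero, so the formula gives each probe the same score at $x$ and $-x$. By Eq. (6), the true coefficients are $\pm6\kappa Mx$ in each group.

By the triangle inequality, for one of the two signs the $\ell_q$ error on the $L$ probes is at least
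$$
L^{1/q-1}\cdot3\kappa\Gamma\|Hx\|_1\ge L^{1/q-1}N^{-2}e^{-C\rho},
$$
where we used $\kappa L\ge N/2$ and $\Gamma\ge N^{-3}$. We conclude with $L\le13m$, $N\le13\max(1,m/K)$ and $\rho\le C(1+m/(KR))$. ∎

## C Proof of Proposition B.1

**Sketch of the proof.** For small $p$, the function $\sigma_p(t\delta)$ is nearly proportional to $e^{-t\delta}$, and the Gram matrix of exponentials is a Cauchy matrix. The difficulty is that `[UNK]` tokens keep a positive weight, which confines the integral to small $t$. We expand in the odds $p/(1-p)$ and extract a coefficient that rescales time.

**Step 1: the Cauchy matrix.** Fix a unit vector $\theta\in\mathbb R^N$ and set $\varphi(t):=\sum_j\theta_j\sqrt{\delta_j}e^{-t\delta_j}$. Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. The Fourier transform of the hyperbolic secant gives
$$
\frac{\sqrt{\delta_j\delta_k}}{\delta_j+\delta_k}=\frac1{2\cosh\frac{j-k}{2\rho}}=\int_{\mathbb R}\frac{e^{i\omega(j-k)/\rho}}{2\cosh\pi\omega}\,d\omega .
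$$
Restricting to $|\omega|\le\pi\rho$ and applying Parseval's identity,
$$
\|\varphi\|^2=\int_{\mathbb R}\frac{|\sum_j\theta_je^{i\omega j/\rho}|^2}{2\cosh\pi\omega}\,d\omega\ge e^{-\pi^2\rho}.\tag{7}
$$

The rows of this Cauchy matrix sum to at most $5\rho$, and $\delta_j+\delta_k-\delta_0\ge(\delta_j+\delta_k)/2$. Hence $\int e^{\delta_0t}\varphi^2\le10\rho$. By Cauchy–Schwarz and Eq. (7),
$$
\int_0^\infty e^{-\delta_0t}\varphi(t)^2\,dt\ge\frac{\|\varphi\|^4}{10\rho}\ge e^{-C\rho}\|\varphi\|^2 .
$$
Set $Z_0:=Z(\mathbf 0)=d+1$, $n:=\lceil Z_0/\delta_0\rceil$ and $\|\chi\|_*^2:=\int_0^\infty e^{-Z_0t}\chi(t)^2\,dt$. A change of variables yields
$$
\|\varphi(n\,\cdot)\|_*^2\ge n^{-1}e^{-C\rho}\|\varphi\|^2.\tag{8}
$$

**Step 2: extracting the $n$th coefficient.** For $r=p/(1-p)<1$,
$$
\Phi_r(t):=\sum_j\theta_j\sqrt{\delta_j}\,\sigma_p(t\delta_j)=\sum_{k\ge1}(-1)^{k-1}r^k\varphi(kt).
$$
Let $r_0:=(16e)^{-2}\rho/N$ and $I^2:=\int_0^1\|\Phi_{r_0s}\|_*^2\,ds$. Truncate the series at a degree $D\ge2n$. Since $\|\varphi(k\,\cdot)\|_*\le\|\varphi\|$, the remainder has norm at most $2r_0^{D+1}\|\varphi\|$ for $r\le r_0$. Lemma F.3, applied in the variable $s$, gives
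$$
r_0^n\|\varphi(n\,\cdot)\|_*\le16^D\big(I+2r_0^{D+1}\|\varphi\|\big)\le16^DI+2r_0^ne^{-D}\|\varphi\|.
$$
The second inequality uses $r_0^{D+1-n}\le r_0^{D/2}\le(16e)^{-D}$.

Choose $D=2n+\lceil C'\rho\rceil$ with $C'$ a large constant. By Eq. (8), the last term is at most half of the left-hand side. With Eqs. (7) and (8), we obtain $I\ge r_0^ne^{-C(n+\rho)}$.

**Step 3: conclusion.** In the head under study, only $3N$ words have $a\ne b$. For $r\le r_0$, we therefore have
$$
Q_p(t)\ge e^{-Z_0t}(1+r)^{-3N}\ge e^{-Z_0t}e^{-\rho},\qquad \frac{dp}{dr}\ge\frac14 .
$$
The quadratic form at $\theta$ is thus
$$
\int_0^1\!\!\int_0^\infty Q_p(t)\Big(\sum_j\theta_j\sqrt{\delta_j}\,\sigma_p(t\delta_j)\Big)^2dt\,dp\ \ge\ \tfrac14e^{-\rho}r_0I^2\ \ge\ r_0^{2n+1}e^{-C(n+\rho)}.
$$
Now $r_0\ge c/N$ and $r_0\ge c/R$. Also, $K\le e^{R/8}$ gives $n-1\le Z_0/\delta_0\le4Ne^{-3R/8}$. Consequently
$$
(n-1)\big(1+\log(1/r_0)\big)\le CN/R\le C\rho,
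$$
and the quadratic form is at least $r_0^3e^{-C\rho}\ge N^{-3}e^{-C\rho}$, after enlarging $C$. ∎

## D Proof of the upper bound in Theorem 4.2

**Proposition D.1 (One head).** *For one head of range at most $R$, with $R\ge1$, and for every $m\ge0$, there is a formula with $m$ linear statistics whose errors $\varepsilon_j:=\sup_V|\widehat\beta_j-\beta_j|$ satisfy*
$$
\sum_j\varepsilon_j\le C(1+m)^{-2}e^{-cm/R}.
$$

This implies the theorem by the usual Stechkin argument. Give $\lfloor m/(2K)\rfloor$ statistics to each head and average. The resulting errors sum to at most $\Sigma:=C\min(1,K/m)^2e^{-cm/(KR)}$. Use $\lceil m/2\rceil$ further statistics to store $\beta_j$ for the words with the largest $\varepsilon_j$, a choice that depends only on the attention data. Every remaining error is at most $2\Sigma/m$, so the $\ell_q$ error is at most $\Sigma(2/m)^{1-1/q}$.

We now prove the proposition.

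**Reduction to a subspace.** Let $k_j:=P-\sigma_P(\tau\delta_j)$. Suppose that a bounded random vector $\widetilde k$, a function of $(P,\tau)$, takes its values in a fixed subspace of dimension $m$. Then $-6\,\mathbb E[f\widetilde k]$ lies in that subspace, so $m$ linear statistics describe it. Substituting it for $B$ in Theorem 4.1 gives $\varepsilon_j\le6\,\mathbb E|k_j-\widetilde k_j|$, because $|f|\le1$.

If $\delta_j=0$, then $k_j=0$. Exchanging $a$ with $b$, $z$ with $\mathbf 1-z$ and $P$ with $1-P$ preserves $\tau$ and changes the signs of $\delta_j$ and $k_j$. At the cost of doubling the dimension, we may therefore treat only the positive $\delta_j$. List them as $\delta_1\ge\delta_2\ge\cdots$, and continue the list with zeros.

It suffices to prove the following claim.

> *Let $s\ge2$ and $n\ge1$ be integers, with $n=1$ or $s\ge R$. Then dimension $Csn$ suffices for $\mathbb E\|k-\widetilde k\|_1\le Cs^{-2}e^{-cn}$.*

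Indeed, for bounded $m$ we take $\widetilde k=0$ and use Eq. (10) below. For larger $m\le CR$, we take $n=1$ and $s$ proportional to $m$. For $m>CR$, we take $s=\lceil R\rceil+1$ and $n$ proportional to $m/R$, and use $R^{-2}e^{-cm/R}\le Cm^{-2}e^{-cm/(2R)}$.

**Preliminaries.** Given $P$, the variable $Q_P(\tau)$ is uniform. Hence $\Lambda:=-\log Q_P(\tau)$ is a standard exponential variable independent of $P$. Let $\mu$ be the smallest of all word weights $a_j,b_j$, and set $x_j:=\tau\delta_j$ and $\bar x_j:=\min(x_j,1)$. The product formula for $Q$, with $1-e^{-x_j}\ge\bar x_j/2$, gives
$$
\tau d\mu+\frac P2\sum_j\bar x_j\le\Lambda.\tag{9}
$$
Since $0\le k_j\le P(1-e^{-x_j})$ and the $\bar x_j$ are nonincreasing,
$$
\sum_jk_j\le P\sum_j\bar x_j\le2\Lambda,\qquad \bar x_r\le\min\Big(1,\frac{2\Lambda}{Pr}\Big).\tag{10}
$$
Integrating the last bound over $P$ and $\Lambda$ yields
$$
\mathbb E[P\mathbf 1_{x_r>1}]\le\frac C{r^2},\qquad \mathbb E[P\bar x_r^2]\le\frac{C\log(2r)}{r^2},\qquad \mathbb E[\Lambda\bar x_r]\le\frac C{\sqrt r}.\tag{11}
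$$

**The subspace.** Let $r_*$ be the first term of $s,2s,4s,\dots$ that is at least $s^4$. For each earlier term $r$, set $n_r:=\lceil(s^3/r)^{1/2}\rceil\le r$. Cut the *shell* of ranks $(r,2r]$ into at most $2n_r$ consecutive *cells*, each with at most $2r/n_r$ words and with $\delta$ varying by at most $\delta_r/n_r$. The ranks beyond $r_*$ form one more cell. This makes $O(s)$ cells.

If $s\ge R$, also cut wherever $\delta$ crosses a point $\mu(21/20)^l$, $l\ge0$. Since $\delta_j\le e^R\mu$, this adds $O(s)$ cells.

Let $J:=sn$. We set $\widetilde k_j=k_j$ for $j\le J$ and remove these words from the cells. We may assume $d>J$, as there is otherwise nothing left to approximate. On each cell, $\widetilde k_j$ will be a polynomial of degree at most $n$ in $\delta_j$. The total dimension is $O(sn)$.

**Approximation on a cell.** On the event $\Lambda\ge J/20$, set $\widetilde k_j=0$ for $j>J$. By Eq. (10), this costs at most $Ce^{-cJ}$ in expectation, which is within the claimed bound.

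Outside this event, Eq. (9) shows that $\tau\mu\le1/20$, and that $P\le1/2$ or $x_J\le1$. Consider a cell whose extreme values are $\delta^-\le\delta^+$, and put
$$
x:=\tau\delta^-,\qquad W:=\tau(\delta^+-\delta^-),\qquad \Delta_j:=\tau(\delta_j-\delta^-)\le W.
$$
Lemma F.4 applies at $x$. There are two cases.

- If $W\le(1+x)/20$, we use the Taylor polynomial of degree $n$ of $P-\sigma_P$ at $x$. By Cauchy's estimates, the error is at most $10Pe^{-x/2}\big(10\Delta_j/(1+x)\big)^{n+1}$, and the ratio in parentheses is at most $1/2$. When $s\ge R$, the extra cuts ensure that this case always occurs.
- Otherwise $n=1$ and $W>1/20$, and we use the constant $P-\sigma_P(x)$. The error is at most $CPe^{-x/2}\min(\Delta_j,1)$. This follows from Cauchy's estimates if $\Delta_j\le1/20$, and from $0\le\sigma_P(x+\Delta_j)\le\sigma_P(x)$ if not.

In both cases,
$$
|k_j-\widetilde k_j|\le C2^{-n}Pe^{-x/2}\min(\Delta_j,1)\min(W,1).\tag{12}
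$$

**Summation.** We sum Eq. (12), omitting the factor $C2^{-n}$, and take expectations using Eq. (11).

1. The ranks beyond $r_*$ contribute at most $P\sum_j\bar x_j\,\bar x_{r_*}\le2\Lambda\bar x_{r_*}$. The expectation is at most $Cs^{-2}$.

2. A shell with $x_r\le1$ has $W\le\bar x_r/n_r$ in every cell, so it contributes at most $rP\bar x_r^2/n_r^2$. The expectation is at most $C\log(2r)/s^3$. There are $O(\log s)$ shells, all with $r<s^4$, so the total is at most $Cs^{-2}$.

3. For a shell with $x_r>1$, note that $e^{-x/2}\min(W,1)\le C\int_x^{x+W}e^{-y/2}\,dy$. These intervals have disjoint interiors for different cells. The shell thus contributes at most $CPr/n_r$. The expectation on $\{x_r>1\}$ is at most $C/(rn_r)\le C(s^3r)^{-1/2}$, which sums over the shells to at most $Cs^{-2}$.

This proves the claim and the proposition. ∎

## E Proof of Proposition 4.4

Arrange the words in $L=d/2$ pairs, each made of a probe $j$ and a source $j'$. An embedding consists of a one-hot position, a flag and a value. The flag is $1$ for probes and $0$ for sources and `[UNK]`. The value is $x_j\in[-1,1]$ for source $j'$, and $0$ for probes and `[UNK]`.

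In the first layer, the score of key position $t$ for query position $t_0$ is
$$
\lambda\big(3\cdot\mathbf 1\{t_0,t\text{ in the same pair}\}+2\cdot\mathrm{flag}_t+\mathbf 1\{t\text{ is a source position}\}\big).
$$
This is bilinear in the two embeddings and does not involve $x$. For a query in pair $j$, the probe position scores $5\lambda$ if the word is present and $3\lambda$ if it is replaced. The source position scores $4\lambda$, and all other positions score at most $2\lambda$. Both outputs of pair $j$ are therefore $(1-z_j)z_{j'}x_j+O(de^{-\lambda})$.

The second layer attends uniformly to the $d$ outputs. By Eq. (2), probe $j$ has
$$
\beta_j=-\frac{x_j}{2L}+O(de^{-\lambda}).
$$
Lemma F.2, with $H$ the identity, gives $x$ with $S(x)=S(-x)$ and $\|x\|_1\ge cL$. The formula scores the probes identically at $x$ and $-x$. Its $\ell_1$ error at one of them is thus at least $c-Cd^2e^{-\lambda}$. Take $\lambda=C'\log d$ with $C'$ large. ∎

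## F Technical results

**Lemma F.1 (Three versions of LIME).** *Let $d\ge2$. Under LIME's sampling, let $\beta^{\mathrm{reg}}$ be the population least-squares slopes, and let $\beta^\infty_j:=3\,\mathbb E[f\mid z_j=1]-\frac3d\sum_k\mathbb E[f\mid z_k=1]$. Then $\beta^{\mathrm{reg}}_j-\beta_j$ does not depend on $j$, and*
$$
\beta_j^\infty=\frac{d+1}{d-1}\Big(\beta_j-\frac1d\sum_k\beta_k\Big).
$$
*The bounds of Theorem 4.2 hold for both vectors, with other constants.*

*Proof.* Under the law of Section 2.2, $\sum_jz_j$ is uniform on $\{0,\dots,d\}$. LIME samples from this law conditioned on $z\neq\mathbf 1$.

Subtract the normal equations for $z_j$ and $z_k$. The conditioning can be dropped, because $z_j-z_k$ vanishes at $\mathbf 1$. By exchangeability and $\mathbb E[z_j(1-z_k)]=1/6$,
$$
\beta^{\mathrm{reg}}_j-\beta^{\mathrm{reg}}_k=6\,\mathbb E[(z_j-z_k)f]=\beta_j-\beta_k.
$$
The second identity follows from $\mathbb P(z_j=1,\,z\ne\mathbf 1)=\frac{d-1}{2(d+1)}$.

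Passing from one version to another thus costs one linear statistic and a factor of at most $3$. Changing $m$ by one alters the bounds by a constant factor, and Proposition D.1 covers $m=0$. ∎

The next lemma uses two classical results.

- **Borsuk–Ulam.** A continuous map from a sphere centered at the origin of $\mathbb R^{n'}$ to $\mathbb R^n$, with $n'>n$, takes the same value at two antipodal points.
- **Kashin (1977).** There is $c_1>0$ such that every $\mathbb R^L$ has a subspace of dimension at least $3L/4$ on which $\|y\|_1\ge c_1\sqrt L\,\|y\|_2$.

**Lemma F.2 (Antipodal pair).** *Let $H$ be an $L\times L$ matrix whose columns have $\ell_1$ norm at most $1$, with $|\det H|\ge\eta^L$ for some $\eta\in(0,1]$. Let $S:[-1,1]^L\to\mathbb R^n$ be continuous, with $n+1\le L/4$. Then some $x\in[-1,1]^L$ satisfies $S(x)=S(-x)$ and $\|Hx\|_1\ge c\eta^4L$.*

*Proof.* The singular values $s_1\ge\dots\ge s_L$ satisfy $\sum_is_i^2\le L$. Since $s_i\le e^{s_i^2/2}$, the product of any subfamily is at most $e^{L/2}$. With $l=\lceil L/2\rceil$, we get $\eta^L\le e^{L/2}s_l^{L-l+1}$, and so $s_l\ge\eta^2/e$.

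Intersect the span of the first $l$ left singular vectors with Kashin's subspace, and let $U$ be the preimage under $H$. Then $\dim U\ge L/4$, and
$$
\|Hy\|_1\ge\gamma\sqrt L\,\|y\|_2\quad\text{for }y\in U,\qquad\gamma:=c_1\eta^2/e.
$$
For $y\in U$ with $\|y\|_2=\gamma\sqrt L/2$, let $x(y)$ be $y$ clipped coordinatewise to $[-1,1]$. Then $\|y-x(y)\|_1\le\|y\|_2^2=\gamma^2L/4$. Since $H$ does not increase $\ell_1$ norms,
$$
\|Hx(y)\|_1\ge\gamma^2L/2-\gamma^2L/4=\gamma^2L/4.
$$
The map $y\mapsto x(y)$ is odd and continuous. We conclude by applying Borsuk–Ulam to $y\mapsto S(x(y))$. ∎

**Lemma F.3 (Polynomial coefficients).** *Let $\Pi$ be a polynomial of degree at most $D$ with coefficients in a Hilbert space. Each coefficient has norm at most $16^D\big(\int_0^1\|\Pi(s)\|^2ds\big)^{1/2}$.*

*Proof.* Expand $\Pi$ in the orthonormal Legendre basis of $L^2[0,1]$. The coefficients of the $k$th basis polynomial have modulus $\sqrt{2k+1}\binom ki\binom{k+i}i\le\sqrt{2k+1}\,8^k$. Cauchy–Schwarz gives the factor $(D+1)8^D\le16^D$. ∎

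**Lemma F.4 (Analyticity).** *Let $x\ge0$, and assume that $p\le1/2$ or $x\le1$. Then $\sigma_p$ is holomorphic on the disc $|\zeta-x|\le(1+x)/10$, where $|\sigma_p(\zeta)|\le5pe^{-x/2}$.*

*Proof.* On the disc, $|e^{-\zeta}|\le e^{0.1-0.9x}$. It suffices to show that $|1-p+pe^{-\zeta}|\ge1/4$. If $x\le1$, then $\operatorname{Re}e^{-\zeta}\ge e^{-1.2}\cos0.2>1/4$, and the same bound holds for a convex combination of $e^{-\zeta}$ and $1$. If $x>1$ and $p\le1/2$, then $|e^{-\zeta}|<1/2$, so the modulus is at least $1/2-1/4$. ∎
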